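# Random networks with unicyclic connected components: the price of girth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study minimum weight spanning subgraphs with unicyclic connected components and girth at least $p+1$, in the complete graph on $n$ vertices with independent weights uniform on $[0,n]$. When $p/n\to\alpha$, the optimal weight divided by $n$ converges in probability to a constant $c(\alpha)$. The function $c$ is continuous and convex, and it increases from Frieze's spanning tree constant $\zeta(3)$ to Wästlund's traveling salesman constant. For every fixed $\alpha<1$, a randomized polynomial algorithm based on matchings comes arbitrarily close to this limit. When $p/n^{1/3}\to\infty$, we also show that the optimum exceeds the minimum spanning tree by $1$ plus a term of order $p^2/n$ in probability. Hence $c(\alpha)-\zeta(3)=\Theta(\alpha^2)$. In the same range, $p^2/n$ is the order of the cost of forcing a spanning tree to have diameter at least $p$.

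Keywords: *Network Design, Random Graphs, Minimum Spanning Tree, Matching*

## 1 Introduction

Given a weighted graph on $n$ vertices, call a spanning subgraph a *network* if each of its connected components contains exactly one cycle. For $2\le p\le n-1$, let $Z_p$ be the minimum weight of a network whose cycles all have at least $p+1$ edges.

This problem was introduced by Ben-Ameur, Hadji and Ouorou [8], who gave a polyhedral study and a cutting plane algorithm. Nodes on a common cycle survive a link failure, so $p$ measures the level of protection. We ask how much a given level of protection costs on typical instances, and whether this cost can be reached in polynomial time. Throughout, the graph is complete and the weights are independent and uniform on $[0,n]$.

The two ends of the range are classical. For $p=2$, networks are the bases of the bicircular matroid, and the problem is close to the minimum spanning tree problem. Frieze [13] proved that the weight $T$ of the minimum spanning tree satisfies $T/n\to\zeta(3)=1.202\ldots$ in probability. For $p=n-1$ we have the traveling salesman problem, and Wästlund [19] proved that $Z_{n-1}/n\to\tau=2.041\ldots$ in probability. By another theorem of Frieze [14], the minimum two-factor has the same limit, and an asymptotically optimal tour can be found in polynomial time. Our first result covers the range between these two ends.

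**Theorem 1.1** *There is a continuous, convex and strictly increasing function $c$ on $[0,1]$, with $c(0)=\zeta(3)$ and $c(1)=\tau$, such that $Z_p/n\to c(\alpha)$ in probability whenever $p/n\to\alpha$.*

*Moreover, for fixed $\alpha<1$ and $\eta>0$ there is a randomized polynomial algorithm with the following property. If $p/n\to\alpha$ and $n$ is large, then with probability at least $1-\eta$ it returns a connected network of girth at least $p+1$ and weight at most $(c(\alpha)+\eta)n$.*

There is also a connection with the geometry of the minimum spanning tree. Its diameter, counted in edges, has order $n^{1/3}$ [1, 2]. Angel, Flaxman and Wilson [6] showed that the diameter can be reduced to $O(\log\log n)$ at an extra cost of $o(n)$. The girth constraint leads to the opposite question. Let $D_p$ be the minimum weight of a spanning tree containing a path with $p$ edges.

**Theorem 1.2** *There is an absolute constant $A$ with the following property. Suppose that $p\le n-1$ and $p/n^{1/3}\to\infty$, and let $\Delta$ be either $Z_p-T-1$ or $D_p-T$. Then, for every fixed $x>0$,*
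$$\mathbb P\big(\Delta>Ap^2/n\big)=o(1),\qquad \mathbb P\big(\Delta<xp^2/n\big)\le Ax+o(1).$$
*Consequently, $\alpha^2/(2A)\le c(\alpha)-\zeta(3)\le A\alpha^2$ for all $\alpha\in[0,1]$.*

Thus the girth constraint changes the leading term of the cost only when $p$ is linear in $n$. The scale $n^{1/3}$ cannot be lowered, since for $p=o(n^{1/3})$ we have $D_p=T$ with probability tending to $1$ [2].

Some related scaling exponents have been considered. Aldous [4] used the cavity method to study the cheapest path or tree through a fraction of the vertices, when the other vertices need not be connected. Aldous, Bordenave and Lelarge [5] studied, in lattice and Euclidean models, the cost of changing a fraction of the edges of the minimum spanning tree. Łuczak [16] showed that the longest cycle of the random graph of mean degree $1+\varepsilon$ has length of order $\varepsilon^2n$. These results do not give the cost of a long cycle inside a spanning structure, which may use edges of any weight.

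Section 2 introduces a matching relaxation, and Section 3 shows that its value converges. The algorithm is described in Section 4. Section 5 proves Theorem 1.2 and completes the proof of Theorem 1.1.

## 2 Notation and Mathematical Formulation

The vertex set is $V$ and the weight of an edge $e$ is $w_e$. Let $G_t$ be the spanning subgraph formed by the edges of weight at most $t$. For $t\le n$, it is the binomial random graph $G(n,t/n)$. The number of connected components of a graph $H$ is $\kappa(H)$. We write *whp* for "with probability tending to $1$". Running times count operations on real numbers.

We use two standard inequalities for product measures. Increasing events are positively correlated (Harris [15]). The probability that two increasing graph properties hold on disjoint sets of edges is at most the product of their probabilities (van den Berg and Kesten [10]).

In [8], a network is represented by matching each vertex to one of its edges. We refine this representation so that it counts the vertices lying on cycles. The closest earlier result is that of Ben-Ameur and Hadji [7], who showed that prescribed vertices can be forced onto cycles in polynomial time.

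Build a graph $B$ as follows. Each vertex of $V$ has two *copies*. Each edge $e=uv$ gives two adjacent nodes $e_u$ and $e_v$. The node $e_u$ is joined to both copies of $u$ by *straight* edges and to both copies of $v$ by *crossed* edges, and symmetrically for $e_v$. These straight and crossed edges cost $w_e/2$, and the edge $e_ue_v$ costs $0$.

Let $M$ be a matching of $B$, not necessarily perfect, and let $X(M)$ be its number of exposed nodes. Given a penalty $\theta>0$ and a reward $\lambda\ge0$, put
$$
\begin{aligned}
W(M)&=\operatorname{cost}(M)+\theta X(M),\\
s(M)&=\tfrac12\big(\#\{\text{straight edges of }M\}-\#\{\text{crossed edges of }M\}\big),\\
L_\theta(\lambda)&=\min_M\ \big(W(M)-\lambda s(M)\big).
\end{aligned}
\tag{1}
$$
Computing $L_\theta(\lambda)$ is a weighted matching problem. Since $|s(M)|\le n$, the function $L_\theta/n$ is $1$-Lipschitz.

An edge $e=uv$ is *used* by $M$ if both $e_u$ and $e_v$ are matched to copies. It is *shared* if one of them is matched to a copy of $u$ and the other to a copy of $v$.

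**Proposition 2.1** *We have $Z_p\ge L_\theta(\lambda)+\lambda(p+1)$.*

*Proof.* Take a network with $\nu\ge p+1$ cycle edges. Match the two nodes of each cycle edge by straight edges. Orient the other edges of the network towards the cycles, and match the nodes of each to the two copies of its tail. Match $e_u$ to $e_v$ for every remaining edge. This is a perfect matching. Its value $W$ is the weight of the network, and $s=\nu$. ∎

**Proposition 2.2** *Let $M$ be a matching with $X$ exposed nodes, and let $H$ be the spanning subgraph formed by the used edges.*

- *We have $w(H)\le W(M)$. Each component of $H$ has at most one cycle, and at most $X/2$ components are trees.*
- *There are at least $s(M)-X/2$ shared edges. They form vertex-disjoint cycles and paths, with at most $X/2$ paths.*

*Proof.* The weight bound is immediate. If exactly one node of an edge is matched to a copy, its other node is exposed. So at most $X$ copies are not covered by used edges. A used edge covers two copies of its ends. Hence every vertex set $S$ spans at most $|S|$ used edges, and $H$ has at least $n-X/2$ edges. This gives the first item.

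A shared edge contributes at most $1$ to $s(M)$, and any other used edge contributes $0$. An edge with exactly one node matched to a copy contributes at most $1/2$. Finally, each vertex meets at most two shared edges. If it meets exactly one, its other copy is not covered by a used edge. ∎

## 3 An asymptotic study of the relaxation

We first show that the value of (1) is determined by local information. The argument is a version of the local improvement method of Nguyen and Onak [17].

**Proposition 3.1** *For fixed $\theta$ and $\lambda$, $L_\theta(\lambda)/n$ converges in probability to a constant $\ell_\theta(\lambda)$. The convergence is uniform for $\lambda$ in a bounded interval.*

*Proof.* Put $t=2\theta+\lambda$. Rematching $e_u$ to $e_v$ increases the objective by at most $t$, and does not increase it if $w_e>t$. So only the edges of $G_t$ matter, and deleting one of them changes the optimum by at most $t$. Resampling one weight therefore changes the optimum by at most $t$, and changes it at all with probability at most $2t/n$. By the Efron–Stein inequality, the variance is $O(n)$. It remains to prove that the mean divided by $n$ converges.

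Delete the edges of $G_t$ that meet a vertex of degree greater than $d$. The mean changes by at most $\varepsilon_dn$, where $\varepsilon_d\to0$ as $d\to\infty$. The corresponding part of $B$ has bounded degree and $N=O(n)$ nodes. Its optimum is $\theta N$ minus the value of a maximum weight matching, for bounded edge values. Discard the edges of negative value and rescale the others to lie in $[0,1]$.

Fix an integer $r$. An *augmentation* is a matching with at most $r$ edges whose nodes are pairwise at distance at most $2r$. Applying it to a matching $M$ means adding its edges and removing the edges of $M$ that they meet. Its *profit* is the resulting change in value.

Let $M^*$ be optimal, and let $g$ be the difference between the values of $M^*$ and $M$. Along each component of $M\triangle M^*$, split the edges of $M^*$ into consecutive groups of $r$, the last one possibly smaller. These groups are augmentations. At most $2|M^*|/r\le N/r$ edges of $M$ meet two groups, so the profits of the groups sum to at least $g-N/r$.

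Each augmentation meets at most $K=K(d,r)$ augmentations, itself included. In one round, mark each augmentation independently with probability $1/K$. Then apply those marked augmentations that have positive profit and meet no other marked one. The value increases by at least the sum of their profits, hence by at least $(g-N/r)/(eK)$ in expectation. Starting from the empty matching, a number of rounds depending only on $d$ and $r$ gives $\mathbb E g\le2N/r$.

The final status of an edge depends only on the weights and marks within a bounded distance. A neighborhood of bounded radius in $G_t$, with its weights, converges in total variation to that of a Poisson Galton–Watson tree. So the expected objective of the resulting matching, divided by $n$, converges. Letting $r\to\infty$ and then $d\to\infty$ shows that $\mathbb E L_\theta(\lambda)/n$ converges. Uniformity follows from the Lipschitz property. ∎

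We can now define the function of Theorem 1.1:
$$c(\alpha)=\sup_{\theta>0,\ \lambda\ge0}\big(\ell_\theta(\lambda)+\lambda\alpha\big).\tag{2}$$

**Proposition 3.2** *The function $c$ is convex, nondecreasing, continuous and at most $\tau$ on $[0,1]$. If $p/n\to\alpha$ and $\eta>0$, then $Z_p\ge(c(\alpha)-\eta)n$ whp.*

*Proof.* Propositions 2.1 and 3.1 give $Z_p/n\ge\ell_\theta(\lambda)+\lambda\alpha-o(1)$ whp, for all fixed $\theta$ and $\lambda$. With $p=n-1$ this shows that $c(1)\le\tau$, and the lower bound on $Z_p$ follows. As a supremum of nondecreasing affine functions, $c$ is nondecreasing, convex and lower semicontinuous. Being finite, it is continuous on $[0,1]$. ∎

## 4 A Patching Algorithm

The relaxation (1) produces many paths and cycles. We merge them using the following proposition, which is needed again in Section 5. Its depth-first search argument is due to Ben-Eliezer, Krivelevich and Sudakov [9].

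**Proposition 4.1** *Fix $0<\delta\le1/8$. Consider $N\to\infty$ disjoint vertex sets, each containing an entry set and an exit set that are disjoint and have size at least $h$. Suppose that each pair of vertices from different sets is a link, independently, with probability at least $q$.*

*If $\delta^2h^2qN\ge2$, then whp one can find in polynomial time a cyclic sequence of at least $(1-4\delta)N$ distinct sets, with a link from the exit set of each to the entry set of the next.*

*Proof.* The links from exit sets to entry sets define a digraph on the $N$ sets. With probability at least $1-3^Ne^{-\delta^2N^2h^2q}=1-o(1)$, there is an arc from every family of $\lceil\delta N\rceil$ sets to every disjoint such family.

Run a depth-first search until the finished and the unvisited nodes are equally numerous. No arc goes from the former to the latter, so both families have fewer than $\delta N$ members. The stack is then a directed path with more than $(1-2\delta)N$ nodes. An arc from its last $\lceil\delta N\rceil$ nodes to its first $\lceil\delta N\rceil$ nodes closes the required cycle. ∎

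We also need to prescribe the value of $s(M)$. This is done by interpolating between two Lagrangian optima, as in [11].

**Proposition 4.2** *Fix $\theta>0$ and $0<\beta<1$. Whp one can find in polynomial time a matching $M$ with $s(M)\ge\beta n-1$ and $W(M)\le(c(\beta)+o(1))n$. The weights of its used edges are bounded by a constant.*

*Proof.* Fix an integer $\Lambda\ge3/(1-\beta)$, and build $B$ from the edges of weight at most $2\theta+\Lambda$. Compute an optimum $M_\lambda$ of (1) for $\lambda=0,1/n,2/n,\dots,\Lambda$. By Proposition 2.1, whp
$$-\Lambda s(M_\Lambda)\le L_\theta(\Lambda)\le Z_{n-1}-\Lambda n\le(3-\Lambda)n,$$
so $s(M_\Lambda)\ge\beta n$. If $s(M_0)\ge\beta n$, return $M_0$.

Otherwise take consecutive optima $M'=M_\lambda$ and $M''=M_{\lambda+1/n}$ with $s(M')<\beta n\le s(M'')$. The objective $\varphi=W-\lambda s$ is an affine function of the edge set, with bounded coefficients. Its values at $M'$ and $M''$ are at most $L_\theta(\lambda)+2$.

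List the edges of $M'\triangle M''$ component by component, in order along each component. For any prefix $P$ of this list,
$$\varphi(M'\triangle P)+\varphi(M''\triangle P)=\varphi(M')+\varphi(M'').$$
Each set on the left becomes a matching after deleting at most two edges, so its value is at least $L_\theta(\lambda)-O(1)$. Hence both values are also at most $L_\theta(\lambda)+O(1)$.

Take the first prefix with $s(M'\triangle P)\ge\beta n$, and delete at most two edges to obtain a matching $M$. Then $\beta n-1\le s(M)\le\beta n+2$ and $W(M)\le L_\theta(\lambda)+\lambda\beta n+O(1)$. In both cases, Proposition 3.1 and (2) give the bound on $W(M)$. ∎

To keep some randomness for patching, we split the weights as in Walkup [18]. Let $w'$ and $w''$ be independent weight vectors with the law of $w$, and let $0<\sigma<1$. The minimum in (3) below is at most $t$ with probability at most $t/n$. So there is a coupling in which
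$$w_e\le\min\Big(\frac{w'_e}{1-\sigma},\frac{w''_e}{\sigma}\Big)\quad\text{for every }e.\tag{3}$$

The algorithm has constant parameters $\beta,\sigma,\delta,k,\theta$.

1. Given $w$, draw $(w',w'')$ from its conditional law in this coupling.
2. Apply Proposition 4.2 to $w'$, obtaining a matching $M$.
3. Cut the paths and cycles of shared edges into disjoint segments of $k$ vertices, ignoring the remainders. The first $\delta k$ vertices of a segment form its entry set, and the last $\delta k$ form its exit set.
4. Apply Proposition 4.1, taking as links the pairs with $w''_e\le1$. Join consecutive links along the segments to form a cycle $C$.
5. Return $C$ together with a minimum spanning tree, for $w$, of the graph in which $C$ is contracted.

**Proposition 4.3** *For $\alpha<1$ and $\eta>0$, the parameters can be chosen so that this algorithm has the property stated in Theorem 1.1.*

*Proof.* By continuity, choose $\beta\in(\alpha,1)$ and $\sigma$ with $c(\beta)/(1-\sigma)<c(\alpha)+\eta/3$. Choose a rational $\delta\le1/8$ with $(1-4\delta)(1-2\delta)(\beta-\delta)>\alpha$. Next choose $k$ such that $\delta k$ is an integer, $\delta^4k(\beta-\delta)\ge2$ and $1/(\sigma k)\le\eta/3$. Finally, take $\theta\ge4k/\delta$ large.

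Since $c(\beta)<3$, whp $X(M)\le3n/\theta$. Let $H$ be the graph of used edges. Its cycles are disjoint and their edges have bounded weights $w'$. For each fixed $r$, the expected number of cycles of length at most $r$ with such weights is bounded. So $H$ has $o(n)$ cycles whp.

By Proposition 2.2, the $N$ segments cover at least $\beta n-kX(M)-o(n)\ge(\beta-\delta)n$ vertices. They are independent of $w''$, so Proposition 4.1 applies with $h=\delta k$ and $q=1/n$. The cycle $C$ has at least $(1-4\delta)(1-2\delta)Nk$ vertices, which exceeds $p$ for large $n$.

The graph $H$ has at most $2n/\theta$ components, so at most $2n/\theta$ edges of the minimum spanning tree suffice to connect it. Together with $H$ and the links of $C$, these edges form a connected graph containing $C$. The output weighs no more than this graph. By (3), $H$ weighs at most $(c(\alpha)+\eta/3)n$, and the links weigh at most $n/(\sigma k)\le\eta n/3$.

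The minimum spanning tree has $\kappa(G_t)-1$ edges heavier than $t$. The added tree edges therefore weigh at most
$$\frac{2n}{\sqrt\theta}+\int_{\sqrt\theta}^\infty\big(\kappa(G_t)-1\big)\,dt.$$
Counting the components of size $j\le n/2$ by their spanning trees gives, for $t\ge10$,
$$\mathbb E\,\kappa(G_t)-1\le\sum_{j\ge1}\binom nj j^{j-2}\Big(\frac tn\Big)^{j-1}e^{-tj/2}=O(ne^{-t/2}).$$
For $\theta$ large, Markov's inequality shows that the added edges weigh at most $\eta n/3$ with probability at least $1-\eta/2$. ∎

Propositions 3.2 and 4.3 give $Z_p/n\to c(\alpha)$ for $\alpha<1$. Since $Z_p\le Z_{n-1}$, the case $\alpha=1$ follows from the next proposition. Completing an almost perfect solution with a second set of weights is an idea from the assignment problem [3].

**Proposition 4.4** *We have $c(1)=\tau$.*

*Proof.* Fix $\eta>0$ and $0<b<1/4$, and use (3). By the case $\alpha=1-b$, whp there is a cycle $C$, determined by $w'$, that misses at most $bn$ vertices and has $w'(C)\le(c(1)+\eta)n$. We turn it into a two-factor.

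Orient $C$ cyclically, and orient every other pair independently at random. Let $F_j$ be the digraph of arcs outside $C$ with $w''_e\le40\log(en/j)$. We claim that whp, for all $1\le j\le bn$, every set of size $s\in[j,n/4+1]$ has at least $2s$ out-neighbors and at least $2s$ in-neighbors in $F_j$. Indeed, if its out-neighbors lie in a given set of size $2s$, then at least $s(n-3s-2)\ge sn/5$ independent arcs are absent. So the probability of failure for out-neighbors, for given $j$ and $s$, is at most
$$(en/s)^{3s}(en/j)^{-4s}\le(en/j)^{-s}.$$
The sum of these bounds is $o(1)$, and in-neighbors are symmetric.

View $C$ as a matching between a left and a right copy of $V$, and augment it repeatedly. When $j$ nodes are exposed on each side, grow alternating paths in $F_j$ from both exposed sets. Unless an augmenting path is found, the reached sets double at each step until they exceed $n/2$, and then the two searches meet. So there is an augmenting path with $O(\log(en/j))$ arcs of $F_j$.

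All the augmentations together add $O(bn\log^2(e/b))$ to the weight measured by $w''$. The final permutation has no cycle of length $1$ or $2$, since each pair has only one orientation. It is therefore a two-factor. By [14, 19],
$$\tau\le\frac{c(1)+\eta}{1-\sigma}+O\Big(\frac{b\log^2(e/b)}{\sigma}\Big).$$
Let $b\to0$, and then $\sigma,\eta\to0$. ∎

## 5 The price of the girth constraint

In this section $p/n^{1/3}\to\infty$.

### 5.1 Building a cheap long cycle

We link trees of the critical graph $G_1$ by edges slightly heavier than $1$. Each link but one replaces an edge of the minimum spanning tree that is also heavier than $1$.

**Proposition 5.1** *Whp $D_p\le T+O(p^2/n)$ and $Z_p\le T+1+O(p^2/n)$, with absolute implied constants.*

*Proof.* Put $k=\lfloor n/(200(p+1))\rfloor=o(n^{2/3})$. If $k<4$, then whp $D_p\le Z_p\le Z_{n-1}\le3n=O(p^2/n)$; the first inequality is not needed, since a tour also contains a spanning path. Assume that $k\ge4$.

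For $k\le j\le2k$, the expected number of tree components of $G_1$ with $j$ vertices is
$$\binom nj j^{j-2}n^{1-j}\Big(1-\frac1n\Big)^{j(n-j)+\binom j2-j+1}=(1+o(1))\,n\,\frac{j^{j-2}e^{-j}}{j!}\ge\frac{(1+o(1))\,n}{e\,j^{5/2}}.$$
For two sizes $j,j'$, the expected number of ordered pairs of distinct such components is at most the product of the two expectations times $e^{-jj'/n}(1-1/n)^{-jj'}=1+o(1)$. By Chebyshev's inequality, whp there are at least $N=\lceil nk^{-3/2}/20\rceil\to\infty$ tree components with sizes in $[k,2k]$.

Condition on the vertex sets of the components of $G_1$, and on which of them are trees. These trees are then independent and uniform. The weights between components are independent of them and uniform on $(1,n]$.

Choose $N$ of the trees above, and split each vertex set into entry and exit sets of size at least $k/3$. Take as links the pairs of weight at most $1+K/\sqrt k$, where $K$ is a large absolute constant. Proposition 4.1, with $\delta=1/8$, gives a cyclic sequence of at least $N/2$ trees. Joining consecutive links inside the trees gives a cycle $C$.

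In a uniform tree on $j$ vertices, two given vertices are at distance $r$ with probability
$$\frac{(r+1)(j-2)(j-3)\cdots(j-r)}{j^{r}}\le\frac{r+1}{j}.$$
So each path inside a tree has length at least $\sqrt k/2$ with probability at least $1/2$, independently of the others. Whp $C$ has at least $N\sqrt k/10\ge p+1$ edges.

The edges of the minimum spanning tree lying in $G_1$ span each component of $G_1$. Add to them all links of $C$ but one, and complete this forest with other edges of the minimum spanning tree. Each added link displaces an edge heavier than $1$. The resulting tree weighs at most $T+NK/\sqrt k=T+O(p^2/n)$, and it contains all of $C$ except one link. Adding that link gives the required network. ∎

### 5.2 Every long path is expensive

A long path must either stay inside a sparse random graph, or repeatedly leave and re-enter a giant component. Few vertices allow the first behavior, and each re-entry has a cost. We apply this alternative along a sequence of nested giant components, as in the study of the minimum spanning tree in [1].

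Call a vertex *$m$-central* in a graph if it is the midpoint of a path with $2m$ edges.

**Proposition 5.2** *In $G(n',q)$ with $n'q\le\mu$, a given vertex is $m$-central with probability at most $4\mu^m/m^2$ if $\mu\le1$, and at most $4\mu^{2m}/m^2$ if $\mu\ge1$.*

*Proof.* Let $f_m$ be the supremum, over $n'q\le\mu$, of the probability that a given vertex $v$ starts a path with $m$ edges. This event is the union over $u$ of the increasing events "$vu$ is present, and $u$ starts a path with $m-1$ edges avoiding $v$".

Suppose that $\mu\le1$. By Harris's inequality, the probability of this union is at most $1-(1-qf_{m-1})^{n'-1}$. Since $qf_{m-1}\le1/n'$, we get
$$f_m\le1-e^{-\mu f_{m-1}}\le\frac{\mu f_{m-1}}{1+\mu f_{m-1}/2}.$$
With $f_0=1$, this gives $1/f_m\ge\frac12\sum_{j=0}^m\mu^{-j}\ge\frac m2\mu^{-m/2}$.

For $\mu\ge1$, keep each edge with probability $1/\mu$. A given path survives with probability $\mu^{-m}$, so the case $\mu=1$ gives $f_m\le2\mu^m/m$.

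An $m$-central vertex starts two edge-disjoint paths with $m$ edges. By the van den Berg–Kesten inequality, this has probability at most $f_m^2$. ∎

Fix $y\in(0,1]$, and put $\varepsilon=\sqrt{yp/n}$ and $\gamma=(5/4)^{1/3}$. Then $\varepsilon^3n\to\infty$ and $1/\varepsilon=o(p)$. For $i\ge0$, define
$$t_i=\exp(\varepsilon\gamma^i),\qquad\mu_i=t_i^{-1/4},\qquad m_i=\lceil\gamma^{-i/2}/\varepsilon\rceil.$$
Let $I=O(\log n)$ be the first index with $t_I\ge n$. Let $\Gamma_i$ be the vertex set of the largest component of $G_{t_i}$, ties being broken by the smallest vertex.

A vertex is *exceptional* if it is $m_0$-central in $G_{t_2}$, or $m_i$-central in $G_{t_{i+3}}-\Gamma_i$ for some $i$. Let $\mathcal E$ be the event that $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$ and that at most $p/2$ vertices are exceptional.

**Proposition 5.3** *The event $\mathcal E$ fails with probability at most $O(y)+o(1)$, with an absolute implied constant.*

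*Proof.* We first show that whp
$$n-|\Gamma_i|\le n\,t_i^{-3/2}\quad\text{for all }i.\tag{4}$$
For $t>1$, let $\rho(t)$ be the positive solution of $1-\rho=e^{-t\rho}$. We use the following consequence of the large deviation bound of Bollobás and Riordan [12]. For each $b>0$ there is $b'>0$ such that, if $1<t\le30$ and $(t-1)^3n$ is large enough, then the largest component of $G_t$ has at least $(\rho(t)-b(t-1))n$ vertices with probability at least $1-e^{-b'(t-1)^3n}$.

The inequality $t-1/t\ge2\log t$ gives $1-\rho(t)\le t^{-2}$. Also, $t^{-3/2}-t^{-2}\ge b(t-1)$ on $[1,30]$ for a suitable $b>0$. So the indices with $t_i\le30$ violate (4) with total probability at most $\sum_ie^{-b'\varepsilon^3\gamma^{3i}n}=o(1)$.

If (4) fails for $t=t_i\in(30,n)$, then some set of size $s\in[nt^{-3/2},n/2]$ has no edge of $G_t$ leaving it. This has probability at most
$$\sum_{s\ge\max(1,\,nt^{-3/2})}\big(e\,t^{3/2}e^{-t/2}\big)^s\le2e^{-n^{2/3}/4}.$$
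For $t_i\ge n$ we have $\Gamma_i=V$. This proves (4).

Now fix $i$, and condition on a value of $\Gamma_i$ satisfying the bound in (4). Outside $\Gamma_i$, the only conditioning is that no component of $G_{t_i}$ beats $\Gamma_i$, which is a decreasing graph property. By Harris's inequality, $G_{t_{i+3}}-\Gamma_i$ is stochastically dominated by a graph $G(n',q)$ with
$$n'q\le t_i^{-3/2}\,t_{i+3}=\mu_i.$$

If $\Gamma_i\not\subseteq\Gamma_{i+1}$, then $G_{t_{i+3}}-\Gamma_i$ has a component of size at least $|\Gamma_i|\ge(1-\mu_i)n$. The expected size of the component of a vertex is at most $1/(1-\mu_i)$. So this has probability at most $1/(n(1-\mu_i)^3)$. The sum over $i\le I$ is $O(1/(\varepsilon^3n)+I/n)=o(1)$.

Finally, by Proposition 5.2, the expected number of exceptional vertices on the event (4) is at most
$$\frac{4n\,t_2^{2m_0}}{m_0^2}+\sum_i\frac{4n\,\mu_i^{m_i}}{m_i^2}\le4\varepsilon^2n\Big(e^{4\gamma^2}+\sum_{i\ge0}\gamma^ie^{-\gamma^{i/2}/4}\Big)=O(yp).$$
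Markov's inequality completes the proof. ∎

The rest of the argument is deterministic.

**Proposition 5.4** *On $\mathcal E$, for large $n$, we have $D_p-T\ge\dfrac{\gamma-1}{72}\cdot\dfrac{yp^2}{n}$.*

*Proof.* Let $U$ be a spanning tree containing a path $Q$ with $p$ edges, and let $U_t=U\cap G_t$. Since $U$ has $\kappa(U_t)-1$ edges heavier than $t$,
$$w(U)-T=\int_0^\infty\big(\kappa(U_t)-\kappa(G_t)\big)\,dt,\tag{5}$$
and the integrand is nonnegative.

Cut $Q$ into subpaths at its vertices in $\Gamma_i$. Call such a subpath an *$i$-excursion* if it contains an edge heavier than $t_{i+1}$, and let $R_i$ be their number. All but at most two of them have both ends in $\Gamma_i$.

Let $t\in[t_i,t_{i+1}]$. The ends of $r\ge1$ excursions with both ends in $\Gamma_i$ lie in one component of $G_t$. Since $U$ is a tree, they lie in at least $r+1$ components of $U_t$. As $t_{i+1}-t_i\ge(\gamma-1)\varepsilon$, equation (5) gives
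$$w(U)-T\ge(\gamma-1)\,\varepsilon\sum_i(R_i-2)^+.\tag{6}$$

Let $S_i$ consist of the ends of the $i$-excursions and the ends of $Q$. Then $|S_i|\le2(R_i-2)^++6$. We show that every non-exceptional vertex $v$ of $Q$ is close, along $Q$, to one of these sets.

Suppose first that $v\in\Gamma_1$. Within $m_0$ steps of $v$, the path $Q$ ends or uses an edge heavier than $t_2$. Such an edge belongs to a $1$-excursion with an end between $v$ and the edge. So $v$ is within $m_0$ steps of $S_1$.

Otherwise $v\in\Gamma_{i+2}\setminus\Gamma_{i+1}$ for some $0\le i\le I$. Within $m_i$ steps of $v$, one of the following occurs.

- The path $Q$ ends.
- It reaches $\Gamma_i$. Since $v\notin\Gamma_{i+1}$ and $\Gamma_i\subseteq\Gamma_{i+1}$, it has used an edge heavier than $t_{i+1}$ on the way. So the first vertex of $\Gamma_i$ that it reaches is in $S_i$.
- It uses an edge heavier than $t_{i+3}$. Since $v\in\Gamma_{i+2}$, there is a vertex of $S_{i+2}$ between $v$ and this edge.

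Thus $v$ is within $m_i$ steps of $S_i\cup S_{i+2}$. Counting the vertices of $Q$ gives
$$\frac p2\le3m_0|S_1|+\sum_{i=0}^I3m_i\big(|S_i|+|S_{i+2}|\big)\le\frac{24}{\varepsilon}\sum_i(R_i-2)^++o(p).$$
Here we used $m_i\le2/\varepsilon$ and $\sum_{i\le I}m_i=O(1/\varepsilon+\log n)=o(p)$. Hence $\sum_i(R_i-2)^+\ge\varepsilon p/72$ for large $n$, and (6) gives the result. ∎

**Proposition 5.5** *On $\mathcal E$, for large $n$, we have $Z_p\ge D_p+1$.*

*Proof.* For large $n$ we have $p\ge2m_0$. So no cycle of length greater than $p$ lies in $G_{t_2}$ or in any $G_{t_{i+3}}-\Gamma_i$, since all its vertices would be exceptional.

Take an optimal network with as few components as possible. Let $e$ be its heaviest cycle edge, on a cycle $C$. Then $w_e>t_2>1$, say $w_e\in(t_i,t_{i+1}]$. All cycles of the network lie in $G_{w_e}$, so they all meet $\Gamma_i$. They therefore lie in a single component of $G_{w_e}$.

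If there were a second cycle, some edge of weight at most $w_e$ would leave the network component containing $C$. Replacing $e$ by this edge would give a feasible network with fewer components and no greater weight. So the network is connected, and deleting $e$ leaves a spanning tree containing a path with $p$ edges. ∎

*Proof of Theorems 1.1 and 1.2.* Proposition 5.1 gives the upper bound on $\Delta$. For the lower bound, apply Propositions 5.3–5.5 with $y=72x/(\gamma-1)$. If this value exceeds $1$, the bound is trivial for $A\ge72/(\gamma-1)$.

Section 4 showed that $Z_p/n\to c(\alpha)$. For $0<\alpha<1$, take $p=\lfloor\alpha n\rfloor$ and $x=1/(2A)$. Since $T/n\to\zeta(3)$, we obtain $\alpha^2/(2A)\le c(\alpha)-\zeta(3)\le A\alpha^2$. By continuity this holds on $[0,1]$. In particular $c(0)=\zeta(3)$ and $c(\alpha)>c(0)$ for $\alpha>0$, so the convex function $c$ is strictly increasing. The remaining assertions are Propositions 3.2, 4.3 and 4.4. ∎

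## 6 Conclusion and further research

With independent uniform weights on the complete graph, the design problem with unicyclic components is asymptotically a matching problem. Protecting a fraction $\alpha$ of the nodes increases the cost by a fraction of order $\alpha^2$. Proposition 2.1 only uses the number of vertices on cycles, while the algorithm builds a single cycle. So the limit $c(\alpha)$ is unchanged if the network must be connected, or if the $\alpha n$ protected nodes may be spread over several cycles.

We have no closed form for $c$, and the constants in Theorem 1.2 are far from sharp. It would be interesting to show that $(c(\alpha)-\zeta(3))/\alpha^2$ converges as $\alpha\to0$, and to compute the limit. Other directions are the behavior of $D_p-T$ when $p$ is of order $n^{1/3}$, and the price of girth for random points in the plane.
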